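# Critical points and the inverse function theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz homeomorphism carries nonzero linear functions to functions that have no critical points in the sense of the weak slope. We prove the converse. A continuous map $F:\mathbf R^m\to\mathbf R^m$ has a Lipschitz inverse near a point if and only if the weak slopes of the functions $\langle p,F\rangle$, $\|p\|=1$, have a common positive lower bound near that point. The supremum of such bounds is the reciprocal of the Lipschitz modulus of the inverse. The domain may be any complete, locally path-connected metric space of dimension at most $m$, so we also obtain a dual criterion for strong regularity of set-valued maps with such graphs. For Lipschitz maps from any complete metric space into a Banach space that is reflexive or has separable dual, the same condition characterizes the existence of right inverses that depend continuously on the starting point and obey a linear estimate. This last result fails for maps into $\ell_1$.

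**Keywords:** weak slope; inverse function theorem; strong regularity; Bartle–Graves theorem

**AMS Subject Classifications:** 49J52; 49J53; 58C15; 58E05

## 1. Critical points of scalarizations

In what follows, $X$ is a metric space, $Y\ne\{0\}$ is a real Banach space, $S$ is the unit sphere of $Y^*$, and $F:X\to Y$ is continuous. For $p\in Y^*$ we call $F_p=\langle p,F(\cdot)\rangle$ a 'scalarization' of $F$. We write $B_\delta(x)$ for closed balls and $U_\delta(x)$ for open balls.

A smooth map of $\mathbf R^m$ has an invertible derivative at $x$ precisely when $x$ is a critical point of no $F_p$ with $p\neq0$. We seek the notion of critical point that turns this remark into an exact criterion for nonsmooth maps. It is the one introduced by Degiovanni–Marzocchi [9], Katriel [19] and Ioffe–Schwartzman [16].

**Definition 1.1** Let $f:X\to\mathbf R$ be continuous. A *deformation of rate* $\sigma\ge0$ for $f$ at $x$ is a continuous map $\phi:B_\delta(x)\times[0,\delta]\to X$, for some $\delta>0$, such that
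$$d(\phi(u,t),u)\le t,\qquad f(\phi(u,t))\le f(u)-\sigma t .$$
The *weak slope* $|df|(x)$ is the supremum of these rates, and $x$ is *critical* if $|df|(x)=0$. The point $x$ is *Morse regular* if there is such a map with $\sigma=1$ and with the first inequality weakened to $\phi(u,0)=u$.

Our critical points are those called 'deformationally critical from below' by Ioffe and Lewis [15]. The weak slope is lower semicontinuous in $x$ and positively homogeneous in $f$. It changes by at most $L$ when we add an $L$-Lipschitz function to $f$.

**Definition 1.2** The *weak slope of the map* $F$ at $x$ is
$$\operatorname{wsl}F(x)=\sup_{\delta>0}\ \inf\{|dF_p|(u):u\in B_\delta(x),\ p\in S\}.$$
Let $\mu:\mathbf R_+\to\mathbf R_+$ be nondecreasing, with $\mu(t)\to0$ as $t\downarrow0$. The scalarizations are *uniformly Morse regular* at $x$, with modulus $\mu$, if there is a $\delta>0$ such that each $p\in S$ has a continuous map $\phi_p:B_\delta(x)\times[0,\delta]\to X$ satisfying
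$$d(\phi_p(u,t),u)\le\mu(t),\qquad F_p(\phi_p(u,t))\le F_p(u)-t .$$
Neither definition requires any relation between the deformations for different $p$.

**Definition 1.3** The map $F$ is a *local homeomorphism* at $x$ if it maps an open neighbourhood of $x$ homeomorphically onto an open set. It has a *Lipschitz inverse* at $x$ if, in addition, the local inverse is Lipschitz near $F(x)$. We then write $\operatorname{lip}F^{-1}$ for the infimum of its Lipschitz constants on neighbourhoods of $F(x)$.

A *lifting* at $x$ with constant $\kappa>0$ is a continuous map $\Phi:B_\delta(x)\times B_\delta(0)\to X$, for some $\delta>0$, such that
$$F(\Phi(u,h))=F(u)+h,\qquad d(\Phi(u,h),u)\le\kappa\|h\| .$$
The infimum of these constants is $\operatorname{lift}F(x)$, with value $\infty$ if there is no lifting.

A lifting gives both metric regularity and the conclusion of the Bartle–Graves theorem [2,11], since $y\mapsto\Phi(x,y-F(x))$ is a continuous, calm right inverse.

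Suppose for the moment that $F:\mathbf R^n\to\mathbf R^m$ is Lipschitz near $x$. By [15, Proposition 1.4], each scalarization satisfies
$$\text{limiting critical}\ \Rightarrow\ \text{critical}\ \Rightarrow\ \text{Clarke critical}.$$
Excluding the first property for all $p\in S$ is equivalent to metric regularity, by the Mordukhovich criterion [21, Chapter 9]. Excluding the third means that every matrix in the generalized Jacobian is surjective [6, Theorem 2.6.6]. When $n=m$, this is the hypothesis of Clarke's inverse function theorem [5].

For the existence of a Lipschitz inverse, the first condition is not sufficient and Clarke's is not necessary. Excluding the middle property is necessary, by the invariance result [15, Proposition 1.2]. We show that it is also sufficient when $n=m$. More generally, we prove the following.

- Let $\dim Y=m<\infty$, and let $X$ be complete, locally path-connected and of dimension at most $m$. A continuous map $F$ has a Lipschitz inverse at $x$ exactly when $\operatorname{wsl}F(x)>0$, and then $\operatorname{lip}F^{-1}=1/\operatorname{wsl}F(x)$ (Theorem 4.2). It is a local homeomorphism exactly when its scalarizations are uniformly Morse regular (Theorem 4.1).
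- Let $X$ be any complete metric space, let $F$ be Lipschitz near $x$, and let $Y$ be reflexive or have separable dual. Then $\operatorname{lift}F(x)=1/\operatorname{wsl}F(x)$ (Theorem 4.5).

Kummer [20] characterized Lipschitz invertibility of Lipschitz maps of $\mathbf R^m$ by nonsingularity of the strict graphical derivative. That condition is the limiting form of the inequality $\|F(u)-F(v)\|\ge c\|u-v\|$, so it already contains injectivity. Here we assume only that certain real functions can be decreased, one at a time, and injectivity is a conclusion. Katriel [19] used nonsmooth critical point theory to pass from local to global homeomorphisms. Criteria based on the strong slope characterize metric regularity, but give no continuity of solutions [14].

For right inverses, the known results that we are aware of are sufficient conditions. Arutyunov, Izmailov and Zhukovskiy [1] proved Dontchev's conjecture [4] that a surjective generalized Jacobian gives a continuous, calm right inverse. Rong and Xu [22] constructed retractions onto the fibres of maps on Alexandrov spaces whose Lipschitz and co-Lipschitz constants are close to one. Related homological ideas appear in Vichery's subdifferential [23] and in Jubin's microlocal description of Lipschitz continuity [18].

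We start with the easy implications.

**Proposition 1.4 (necessity)**

(i) *If $F$ has a lifting at $x$ with constant $\kappa$, then $\operatorname{wsl}F(x)\ge1/\kappa$. This applies in particular when $F$ has a $\kappa$-Lipschitz inverse at $x$.*

(ii) *If $\dim Y<\infty$ and $F$ is a local homeomorphism at $x$, then its scalarizations are uniformly Morse regular at $x$.*

*Proof* Given $p\in S$ and $\epsilon\in(0,1)$, choose a unit vector $e$ with $\langle p,e\rangle\ge1-\epsilon$. Then $\Phi(u,-te/\kappa)$ defines a deformation of rate $(1-\epsilon)/\kappa$ for $F_p$ at each point of $U_\delta(x)$. A Lipschitz inverse gives the lifting $\Phi(u,h)=F^{-1}(F(u)+h)$.

For (ii), choose a unit vector $e$ with $\langle p,e\rangle=1$ and put $\phi_p(u,t)=F^{-1}(F(u)-te)$. We may take for $\mu$ the modulus of continuity of $F^{-1}$ on a compact ball around $F(x)$. ■

For Lipschitz maps into finite-dimensional spaces, the criterion involves only the point $x$.

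**Proposition 1.5 (Lipschitz maps)** *Suppose that $\dim Y<\infty$, that $F$ is Lipschitz near $x$, and that $Q\subset Y^*$ is nonempty and compact. Then $|dF_p|(x)$ attains its minimum over $p\in Q$. If $\sigma$ is less than this minimum, then $|dF_p|(u)>\sigma$ for all $p\in Q$ and all $u$ in a neighbourhood of $x$. In particular,*
$$\operatorname{wsl}F(x)=\min_{p\in S}|dF_p|(x).$$

*Proof* If $L$ is a Lipschitz constant, then $|dF_q|(u)\ge|dF_p|(u)-L\|p-q\|$ for $u$ near $x$. Hence $|dF_p|(u)$ is jointly lower semicontinuous in $(u,p)$, and the claims follow by compactness. ■

The next examples show that neither neighbouring notion of critical point can replace the weak slope, and that uniformity in $p$ matters.

**Example 1.6 (no limiting critical scalarization $\not\Rightarrow$ invertible)** On the complex plane, let $F(re^{i\theta})=re^{2i\theta}$. The scalarizations with $p\in S$ are the functions $r\cos(2\theta-\alpha)$. They have no Fréchet subgradient at the origin, and elsewhere their gradients have norm at least one. So the origin is not limiting critical, although $F$ is not injective near it. Each set $\{F_p<0\}$ is disconnected, so the origin is critical, by [15, Proposition 2.3].

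**Example 1.7 (Lipschitz inverse $\not\Rightarrow$ Clarke's condition)** The spiral map $F(z)=ze^{i\log|z|}$, $F(0)=0$, is Lipschitz, as is its inverse $ze^{-i\log|z|}$. Since $F'(e^{-\pi}z)=-F'(z)$, the generalized Jacobian at the origin contains zero. Thus the origin is Clarke critical for every scalarization, but critical for none with $p\ne0$.

**Example 1.8 (uniformity)** The map $(s,t)\mapsto(t^{1/3},t)$ is not injective near the origin, yet each nonzero scalarization has positive weak slope there. So Proposition 1.5 needs the Lipschitz assumption.

The map $(s,t)\mapsto(s,s^3e^t)$ collapses a line, yet every point is Morse regular for every nonzero scalarization. Indeed, the only such scalarizations whose gradients vanish somewhere are the multiples of $(se^{t/3})^3$, and this function is a coordinate after a homeomorphism of the plane.

## 2. Combining deformations

We need the deformation technique of Corvellec, Degiovanni and Marzocchi [7] in a form that allows a parameter. Let $P$ be a metric space, and give $Z=X\times P$ the maximum metric. A deformation on $Z$ is 'horizontal' if it leaves the second coordinate unchanged.

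**Lemma 2.1 (gluing)** *Suppose that $\Omega\subset Z$ is open, that $\sigma>0$, and that the continuous function $g:Z\to\mathbf R$ has a horizontal deformation of rate $\sigma$ at each point of $\Omega$. Then there are a continuous function $\tau:\Omega\to(0,\infty)$ and a continuous horizontal map*
$$\psi:\{(z,t):z\in\Omega,\ 0\le t\le\tau(z)\}\to\Omega$$
*such that $d(\psi(z,t),z)\le t$ and $g(\psi(z,t))\le g(z)-\sigma t$.*

*Proof* By paracompactness, there are horizontal deformations $\phi_i$ of rate $\sigma$, defined on sets $B_{\delta_i}(a_i)\times[0,\delta_i]$ with $B_{\delta_i}(a_i)\subset\Omega$, and a partition of unity $(\theta_i)$ on $\Omega$ with locally finite supports satisfying $\operatorname{supp}\theta_i\subset U_{\delta_i/2}(a_i)$. The function
$$z\mapsto\min\{\delta_i/2:z\in\operatorname{supp}\theta_i\}$$
is positive and lower semicontinuous. Choose a positive continuous function $\tau$ strictly below it.

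Order the indices linearly. Given $(z,t)$, list the indices with $z\in\operatorname{supp}\theta_i$. Define $\psi(z,t)$ by starting at $z$ and applying the maps $\phi_i(\cdot,\theta_i(z)t)$ in order. Every intermediate point is within distance $t$ of $z$, so it lies in $B_{\delta_i}(a_i)$ for each listed $i$. Hence $\psi$ is well defined, and its two inequalities follow by addition.

For $z'$ near $z$, the unlisted $\theta_i$ vanish, and the conditions $z'\in U_{\delta_i/2}(a_i)$ and $\tau(z')<\delta_i/2$ persist for the listed $i$. Since $\phi_i(\cdot,0)$ is the identity, the same finite composition defines $\psi$ near $(z,t)$. Thus $\psi$ is continuous. ■

We now iterate. For $z\in\Omega$, put
$$z_0=z,\qquad z_{k+1}=\psi(z_k,\tau(z_k)),\qquad T_k(z)=\sum_{j<k}\tau(z_j).$$
Both $z_k$ and $T_k$ depend continuously on $z$, and for $k\le l$,
$$d(z_k,z_l)\le T_l-T_k,\qquad g(z_l)\le g(z_k)-\sigma(T_l-T_k).\tag{1}$$
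Suppose that $X$ is complete and that $T_\infty(z)=\lim_kT_k(z)$ is finite. Then $z_k$ converges to some point $z_\infty$. Since $\tau(z_k)\to0$, we have
$$z_\infty\notin\Omega.\tag{2}$$

**Lemma 2.2 (uniform deformations; see [7])** *Suppose that $X$ is complete, that $f:X\to\mathbf R$ is continuous, and that $|df|>\sigma>0$ on $U_{3r}(x)$. Then $f$ has a deformation of rate $\sigma$ defined on $B_r(x)\times[0,r]$.*

*Proof* Take $P$ to be a point, $g=f$ and $\Omega=U_{3r}(x)$. By (1) and (2), $T_\infty(u)\ge2r$ for $u\in B_r(x)$. The closed sets $\{(u,t):T_k(u)\le t\le T_{k+1}(u)\}$ therefore form a locally finite cover of $B_r(x)\times[0,r]$. On the $k$th set, define $\phi(u,t)=\psi(u_k,t-T_k(u))$. These formulas agree on overlaps, and (1) gives the required inequalities. ■

**Lemma 2.3 (reaching zero continuously)** *Suppose that $X$ is complete, that $V\subset X$ is open, and that $g:Z\to\mathbf R_+$ is continuous. Assume that $g$ has a horizontal deformation of rate $\sigma>0$ at each point of*
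$$\Omega=\{(u,y):u\in V,\ g(u,y)>0\}.$$
*Then there is a continuous map $G$ from*
$$W=\{(u,y):g(u,y)<\sigma\operatorname{dist}(u,X\setminus V)\}$$
*into $V$ such that*
$$g(G(u,y),y)=0,\qquad \sigma\,d(G(u,y),u)\le g(u,y).$$

Here the distance to the empty set is infinite.

*Proof* Let $z=(u,y)\in W\cap\Omega$. By (1), $T_\infty(z)\le g(z)/\sigma$. So $z_\infty$ exists, and
$$\sigma\,d(z_k,z_\infty)\le g(z_k)\quad\text{for all }k.\tag{3}$$
Let $G(z)$ be the first coordinate of $z_\infty$. Taking $k=0$ gives the distance estimate and shows that $G(z)\in V$. Now (2) forces $g(z_\infty)=0$.

Given $\epsilon>0$, choose $k$ with $g(z_k)<\sigma\epsilon$. The same inequality holds for starting points $z'$ near $z$. By (3) and the continuity of $z_k$,
$$\limsup_{z'\to z}d(G(z'),G(z))\le2\epsilon .$$
Hence $G$ is continuous on the open set $W\cap\Omega$. At the remaining points of $W$ we have $g=0$, and we put $G(u,y)=u$. Continuity there follows from the distance estimate. ■

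## 3. From functions to maps

This section contains the technical results. In the first two, $Y$ has finite dimension $m$, and we identify $Y$ and $Y^*$ with $\mathbf R^m$ so that the pairing is the usual inner product. The norms remain arbitrary. For a modulus $\mu$, put
$$\tilde\mu(t)=\sup\Big\{\sum_{i=0}^m\mu(t_i):t_i\ge0,\ \sum_{i=0}^mt_i=t\Big\}.$$
This function is nondecreasing and at most $(m+1)\mu$. It equals $\mu$ when $\mu$ is linear.

If $F$ is not Lipschitz, a deformation for $F_p$ need not decrease $F_q$, however close $q$ is to $p$. Nevertheless, the deformations can be assembled into one continuous family.

**Theorem 3.1 (a ball of deformations)** *Suppose that $\dim Y=m<\infty$ and that the scalarizations of $F$ are uniformly Morse regular at $x$ with modulus $\mu$. Let $0<c<1$. Then for all small $\rho>0$, with $D=\{q\in Y^*:\|q\|\le\rho\}$, there is a continuous map $\Psi:B_\rho(x)\times D\to X$ such that*
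$$d(\Psi(u,q),u)\le\tilde\mu(\|q\|),\tag{4}$$
$$\langle q,F(\Psi(u,q))-F(u)\rangle\ge c\|q\|^2.\tag{5}$$

*Proof* Shrink the number $\delta$ of Definition 1.2 so that $\|F(v)-F(v')\|\le1$ for $v,v'\in B_\delta(x)$. Take any $\rho>0$ with $\rho+(m+1)\mu(\rho)\le\delta$, and put $\epsilon=(1-c)/(m+1)$. The open sets
$$O_p=\Big\{q\ne0:\ \Big\|\frac q{\|q\|}-p\Big\|<\epsilon\|q\|\Big\}\qquad(p\in S)$$
cover $Y^*\setminus\{0\}$. This space has dimension $m$, so it carries a locally finite partition of unity $(\theta_i)$, with $\operatorname{supp}\theta_i\subset O_{p_i}$, in which at most $m+1$ functions are nonzero at any point. For example, use the barycentric coordinates of a sufficiently fine triangulation.

Order the indices. For $q\in D\setminus\{0\}$, define $\Psi(u,q)$ by starting at $u$ and applying in order the maps
$$\phi_{-p_i}\big(\cdot,\ \theta_i(q)\|q\|\big).$$
At most $m+1$ of these steps are nontrivial. Hence all intermediate points lie in $B_\delta(x)$, and (4) holds. Near any $q\ne0$, the map $\Psi$ is a fixed finite composition of continuous maps. Setting $\Psi(u,0)=u$ preserves continuity, by (4).

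Suppose that a step with $\theta_i(q)>0$ moves $v$ to $v'$. Since $q\in O_{p_i}$,
$$\Big\langle\frac q{\|q\|},F(v')-F(v)\Big\rangle\ge\langle p_i,F(v')-F(v)\rangle-\epsilon\|q\|\ge(\theta_i(q)-\epsilon)\|q\|.$$
Adding over the nontrivial steps gives at least $(1-(m+1)\epsilon)\|q\|=c\|q\|$. This proves (5). ■

For injectivity we need the following condition on $X$ at $x$.

**(D)** *Some neighbourhood of $x$ has covering dimension at most $m$. Moreover, each neighbourhood $V$ of $x$ contains a neighbourhood of $x$ any two points of which are joined by a path in $V$.*

Topological $m$-manifolds satisfy (D), as do semi-algebraic sets of dimension at most $m$. The projections onto $\mathbf R^m$ from $\mathbf R^m\times\mathbf R$, and from the product of $\mathbf R^m$ with a Cantor set, show that neither part of (D) can be omitted below.

We use one classical fact from dimension theory [13, Theorem VI.1]:

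> If $K$ is a compact metric space of dimension at most $m$, then every continuous map $K\to\mathbf R^{m+1}$ is a uniform limit of continuous maps that omit the value zero.

For $K\subset\mathbf R^m$, this follows from smooth approximation and Sard's theorem.

**Theorem 3.2 (covering and injectivity)** *Under the assumptions of Theorem 3.1, the following hold for small $\rho>0$.*

(i) *If $u\in B_\rho(x)$, $0<t\le\rho$ and $\|y-F(u)\|<ct$, then $y=F(v)$ for some $v$ with $d(v,u)\le\tilde\mu(t)$.*

(ii) *If (D) holds, then $F$ is injective on a neighbourhood of $x$.*

*Proof* (i) Consider the map $b(q)=F(\Psi(u,q))-y$ on the ball $\|q\|\le t$. On the boundary, (5) gives
$$\langle q,b(q)\rangle\ge ct^2-t\|y-F(u)\|>0 .$$
So the linear homotopy from $b$ to the identity has no zero on the boundary. Thus $b$ has Brouwer degree one, and vanishes at some $q$. By (4), the point $v=\Psi(u,q)$ is as required.

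(ii) Take $\rho$ so small that $\Psi$ has its values in a neighbourhood of dimension at most $m$. Choose a neighbourhood $V\subset B_\rho(x)$ of $x$ whose image under $F$ has diameter less than $c\rho$. Let $V'\subset V$ be the smaller neighbourhood given by (D).

Suppose that distinct points $u_0,u_1\in V'$ have the same image $y$. Join them by a path $\gamma:[0,1]\to V$, and put $\ell=d(u_0,u_1)/2$. On the cylinder $C=[0,1]\times D$ and on $X$, respectively, define
$$\Gamma(s,q)=\Psi(\gamma(s),q),\qquad H(v)=\big(d(v,u_0)-\ell,\ F(v)-y\big)\in\mathbf R^{m+1}.$$
Write $H\circ\Gamma=(a,b)$. There are three kinds of boundary points $(s,q)$ of $C$.

*Case 1* If $\|q\|=\rho$, then (5) gives
$$\langle q,b(s,q)\rangle\ge c\rho^2-\rho\|F(\gamma(s))-y\|>0.$$

*Case 2* If $s\in\{0,1\}$ and $q\ne0$, then $F(\gamma(s))=y$. Hence $\langle q,b(s,q)\rangle\ge c\|q\|^2>0$.

*Case 3* If $s\in\{0,1\}$ and $q=0$, then $\Gamma(s,0)=u_s$. Hence $a(0,0)=-\ell$ and $a(1,0)=\ell$.

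In each case, the segment from $H(\Gamma(s,q))$ to $(s-\tfrac12,q)$ misses zero. Therefore $H\circ\Gamma$ has degree one on $C$ with respect to zero.

Let $K=\Gamma(C)$. If a continuous map $H':K\to\mathbf R^{m+1}$ is uniformly close enough to $H$, then $H'\circ\Gamma$ also has degree one, so $H'$ has a zero. But $K$ is compact and has dimension at most $m$, so this contradicts the fact quoted above. ■

For Lipschitz maps a different argument is available, with no restriction on dimension. At each moment we decrease the scalarization given by the derivative of a penalty function. This is the idea behind Blackwell's approachability theorem for vector-valued games [3].

**Theorem 3.3 (smooth penalties)** *Suppose that $X$ is complete and that $F$ is locally Lipschitz on an open set $V$. Let $N:Y\to\mathbf R_+$ be continuous, and continuously Fréchet differentiable on $\{N>0\}$. Assume that, for some $\sigma>0$,*
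$$|dF_p|(u)>\sigma\quad\text{whenever }u\in V,\ p=N'(w),\ N(w)>0 .$$
*Then on the set of pairs $(u,y)$ with $N(F(u)-y)<\sigma\operatorname{dist}(u,X\setminus V)$ there is a continuous map $G$ into $V$ such that*
$$N\big(F(G(u,y))-y\big)=0,\qquad\sigma\,d(G(u,y),u)\le N(F(u)-y).$$

*Proof* We apply Lemma 2.3 with $P=Y$ and $g(u,y)=N(F(u)-y)$. Let $u_0\in V$ and suppose that $w_0=F(u_0)-y_0$ satisfies $N(w_0)>0$. Put $p=N'(w_0)$. Choose a deformation $\phi$ for $F_p$ at $u_0$, of some rate $\sigma'>\sigma$, and a Lipschitz constant $L>0$ for $F$ near $u_0$.

Since $N'$ is continuous, $N-p$ is Lipschitz with constant $(\sigma'-\sigma)/L$ on a ball around $w_0$. For $(u,y)$ near $(u_0,y_0)$ and small $t$, the point $v=\phi(u,t)$ therefore satisfies
$$g(v,y)-g(u,y)\le\langle p,F(v)-F(u)\rangle+\frac{\sigma'-\sigma}{L}\|F(v)-F(u)\|\le-\sigma t .$$
Thus $(\phi(u,t),y)$ defines a horizontal deformation of rate $\sigma$, as the lemma requires. ■

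## 4. Main theorems

We use the conventions $1/0=\infty$ and $1/\infty=0$. In the local statements, completeness of one closed ball around $x$ suffices, since we may replace $X$ by that ball.

**Theorem 4.1 (local homeomorphisms)** *Suppose that $\dim Y=m<\infty$, that $X$ satisfies (D) at $x$, and that $F:X\to Y$ is continuous. Then $F$ is a local homeomorphism at $x$ if and only if its scalarizations are uniformly Morse regular at $x$. If $\mu$ is a modulus for them and $\lambda>1$, then*
$$d(u,v)\le\tilde\mu\big(\lambda\|F(u)-F(v)\|\big)\quad\text{for all }u,v\text{ near }x.\tag{6}$$

*Proof* Necessity is Proposition 1.4(ii). For the converse, apply Theorem 3.2 with $1/\lambda<c<1$. By part (ii), $F$ is injective on an open neighbourhood $V\subset B_\rho(x)$ of $x$. By part (i), $F$ is an open map on $V$. So it is a local homeomorphism.

Now let $u\ne v$ be close to $x$, and put $t=\lambda\|F(u)-F(v)\|$. Then $0<t\le\rho$ and $B_{\tilde\mu(t)}(u)\subset V$. By part (i), this ball contains a point with image $F(v)$. That point must be $v$, which proves (6). ■

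**Theorem 4.2 (inverse function theorem)** *Suppose that $\dim Y=m<\infty$, that $X$ is complete and satisfies (D) at $x$, and that $F:X\to Y$ is continuous. Then $F$ has a Lipschitz inverse at $x$ if and only if $\operatorname{wsl}F(x)>0$. In that case*
$$\operatorname{lip}F^{-1}=\frac1{\operatorname{wsl}F(x)} .$$
*In particular, a map $F:\mathbf R^m\to\mathbf R^m$ that is Lipschitz near $x$ has a Lipschitz inverse at $x$ if and only if $x$ is a critical point of no $F_p$ with $p\ne0$.*

*Proof* Proposition 1.4(i) gives necessity, together with the inequality $\operatorname{lip}F^{-1}\ge1/\operatorname{wsl}F(x)$.

Conversely, let $0<\sigma<\operatorname{wsl}F(x)$. For some $r>0$ we have $|dF_p|>\sigma$ on $U_{3r}(x)$ for all $p\in S$. By Lemma 2.2, each $F_p$ has a deformation $\eta_p$ of rate $\sigma$ on the same domain $B_r(x)\times[0,r]$. The maps $\phi_p(u,t)=\eta_p(u,t/\sigma)$ show that the scalarizations are uniformly Morse regular, with $\mu(t)=\tilde\mu(t)=t/\sigma$.

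By Theorem 4.1, $F$ is a local homeomorphism and $\operatorname{lip}F^{-1}\le\lambda/\sigma$ for every $\lambda>1$. Let $\lambda\downarrow1$ and $\sigma\uparrow\operatorname{wsl}F(x)$. The final assertion follows from Proposition 1.5. ■

Straight-line deformations already give a useful special case. Let $F:\mathbf R^m\to\mathbf R^m$ be continuous, and fix $\sigma>0$ and a neighbourhood $V$ of $x$. Suppose that for each $u\in V$ and $p\in S$ there is a unit vector $e$ with
$$F_p(u'+te)\le F_p(u')-\sigma t\quad\text{for }u'\text{ near }u\text{ and small }t\ge0 .$$
Then $F$ has a Lipschitz inverse at $x$, with $\operatorname{lip}F^{-1}\le1/\sigma$. This extends Clarke's theorem to maps that are not Lipschitz. It also covers continuous strongly monotone maps, for which we take $e=-p$.

Theorem 4.2 characterizes Lipschitz coordinates as well. A complete metric space satisfying (D) at $x$ is bi-Lipschitz equivalent near $x$ to an open subset of $\mathbf R^m$ exactly when it carries $m$ Lipschitz functions near $x$, no nontrivial linear combination of which is critical at $x$.

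**Corollary 4.3 (global inverses)** *Let $\sigma>0$. A continuous map $F:\mathbf R^m\to\mathbf R^m$ is a bijection with a $(1/\sigma)$-Lipschitz inverse if and only if $|dF_p|(u)\ge\sigma$ for all $u\in\mathbf R^m$ and $p\in S$.*

*Proof* Necessity follows from Proposition 1.4. Conversely, Theorem 4.2 shows that $F$ is a local homeomorphism with
$$\liminf_{v\to u}\frac{\|F(v)-F(u)\|}{\|v-u\|}\ge\sigma\quad\text{for every }u.$$
By John's theorem [17], a local homeomorphism between Banach spaces with this property is a global homeomorphism. The inverse has local Lipschitz modulus at most $1/\sigma$ everywhere, and so is $(1/\sigma)$-Lipschitz along every segment. ■

A set-valued map $T:\mathbf R^n\rightrightarrows\mathbf R^m$ is 'strongly regular' at a point $(\bar z,\bar y)$ of its graph if $T^{-1}$ has a single-valued Lipschitz localization around that point [11].

**Corollary 4.4 (strong regularity)** *Suppose that the graph of $T$ is locally closed and satisfies (D) at $(\bar z,\bar y)$. Then $T$ is strongly regular there if and only if $(\bar z,\bar y)$ is a critical point of none of the functions*
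$$(z,y)\mapsto\langle p,y\rangle\qquad(p\neq0)$$
*on the graph, with its induced metric.*

*Proof* Strong regularity means that the projection $(z,y)\mapsto y$ of the graph has a Lipschitz inverse at $(\bar z,\bar y)$. This projection is Lipschitz, so Theorem 4.2 and Proposition 1.5 apply. ■

With limiting critical points in place of critical points, the same condition is the Mordukhovich criterion for metric regularity.

The assumptions hold for every variational inequality $T=h+N_C$, where $h:\mathbf R^m\to\mathbf R^m$ is continuous and $N_C$ is the normal cone map of a nonempty closed convex set. Indeed, the graph is closed, and $(z,y)\mapsto z+y-h(z)$ maps it homeomorphically onto $\mathbf R^m$. They also hold for the limiting subdifferential of a semi-algebraic function on $\mathbf R^m$ wherever its graph is locally closed, since that graph has dimension $m$ [12].

We next remove the restrictions on dimension. Call $Y$ 'smoothable' if, for each $\epsilon>0$, it has a norm $N$ that is continuously Fréchet differentiable away from zero and satisfies
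$$\|\cdot\|\le N\le(1+\epsilon)\|\cdot\|.$$
Reflexive spaces and spaces with separable dual are smoothable [10, Chapters II and VII]. In particular, this includes all finite-dimensional spaces.

**Theorem 4.5 (an exact Bartle–Graves theorem)** *Suppose that $X$ is complete, that $Y$ is smoothable, and that $F$ is Lipschitz near $x$. Then*
$$\operatorname{lift}F(x)=\frac1{\operatorname{wsl}F(x)} .$$
*If $F$ is locally Lipschitz on $X$ and $|dF_p|\ge\sigma_0>0$ on $X$ for all $p\in S$, then for each $\kappa>1/\sigma_0$ there is a lifting with constant $\kappa$ defined on all of $X\times Y$.*

*Proof* Proposition 1.4 gives the inequality $\ge$. For the reverse, let $0<\sigma<\operatorname{wsl}F(x)$. Choose $V=U_r(x)$ on which $F$ is Lipschitz and $|dF_p|>\sigma$ for all $p\in S$. Given $\epsilon>0$, choose a norm $N$ as above. For $w\ne0$,
$$\|N'(w)\|\ge\frac{\langle N'(w),w\rangle}{\|w\|}=\frac{N(w)}{\|w\|}\ge1 .$$
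Hence Theorem 3.3 applies. Put $\Phi(u,h)=G(u,F(u)+h)$. This map is defined on $B_\delta(x)\times B_\delta(0)$ whenever $(1+\epsilon)\delta<\sigma(r-\delta)$, and it is a lifting with constant $(1+\epsilon)/\sigma$. Let $\epsilon\downarrow0$ and $\sigma\uparrow\operatorname{wsl}F(x)$.

For the global statement, use the same argument with $V=X$ and $\sigma<\sigma_0$. ■

For Lipschitz maps $\mathbf R^n\to\mathbf R^m$, then, a lifting exists at $x$ exactly when no nonzero scalarization is critical there. This contains the local right inverse theorem of [1] mentioned in Section 1. Set-valued maps with complete graphs are covered by passing to the projection of the graph, as in Corollary 4.4.

**Corollary 4.6 (inverses in infinite dimensions)** *Under the assumptions of Theorem 4.5, suppose that $X$ is locally path-connected. Then $F$ has a Lipschitz inverse at $x$ if and only if $\operatorname{wsl}F(x)>0$ and, in some neighbourhood of $x$, no fibre of $F$ contains a nonconstant path.*

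*Proof* Only sufficiency needs proof. Let $\Phi$ be a lifting, and let $u_0,u_1$ be points close to $x$ with the same image $y$. Join them by a path $\gamma$ near $x$. Then
$$s\mapsto\Phi\big(\gamma(s),\,y-F(\gamma(s))\big)$$
joins them in $F^{-1}(y)$ and stays near $x$. Hence $u_0=u_1$. So $F$ is injective near $x$, and $y\mapsto\Phi(x,y-F(x))$ is a continuous local inverse. Injectivity also gives $v=\Phi(u,F(v)-F(u))$ for $u,v$ near $x$, which yields the Lipschitz estimate. ■

Some restriction on $Y$ is unavoidable in Theorem 4.5.

**Example 4.7 (the criterion fails in $\ell_1$)** Let $X=\{u\in\ell_1:\|u\|\ge1\}$, and let $F:X\to\ell_1$ be the inclusion. There is no lifting at any unit vector, since $F$ is not open there. We claim that $|dF_p|\ge1/12$ on $X$ for every $p\in S$.

Choose a unit vector $a$ with $\langle p,a\rangle\le-1/2$, and indices $n_1<n_2<\cdots$ with $|p_{n_i}-p_{n_j}|\le1/4$ for all $i,j$. Put $b(j)=e_{n_{2j}}-e_{n_{2j+1}}$, where $e_n$ are the standard unit vectors, and interpolate linearly to define $b(s)$ for real $s\ge1$. Then $\|b(s)\|=2$ and $|\langle p,b(s)\rangle|\le1/4$.

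The support of $b(s)$ tends to infinity. Hence, for $t>0$,
$$\liminf_{s\to\infty}\big\|u+\tfrac t3(a+b(s))\big\|\ge\|u\|+\tfrac t3 .$$
The norm on the left is Lipschitz in $(u,t)$, uniformly in $s$. So each $(u,t)$ with $t>0$ has a neighbourhood on which this norm is at least $\|u\|$ for all sufficiently large $s$. A partition of unity now gives a continuous function $s(u,t)$, for $t>0$, such that
$$\phi(u,t)=u+\tfrac t3\big(a+b(s(u,t))\big)\in X .$$
With $\phi(u,0)=u$, this is a deformation of rate $1/12$ for $F_p$.

Theorem 3.3 also has consequences for critical point theory itself. The first concerns simultaneous descent, which underlies the vector-valued weak slope of Degiovanni, Lucchetti and Ribarska [8].

**Corollary 4.8 (a minimax formula)** *Let $X$ be complete and let $f_1,\dots,f_m$ be continuous functions on $X$ that are Lipschitz near $x$. The supremum of the numbers $\sigma$ for which one map is a deformation of rate $\sigma$ at $x$ for all the $f_j$ equals*
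$$\min\Big\{\Big|d\Big(\sum_jp_jf_j\Big)\Big|(x):p_j\ge0,\ \sum_jp_j=1\Big\}.$$

*Proof* The supremum is clearly at most the minimum. Let $\sigma>0$ be less than the minimum. Put $F=(f_1,\dots,f_m)$ and
$$N(w)=\Big(\sum_j(w_j^+)^k\Big)^{1/k}\qquad(k\ge2).$$
Where $N>0$, the partial derivatives $(w_j^+/N(w))^{k-1}$ are nonnegative and have sum at least one. By Proposition 1.5, Theorem 3.3 applies on a neighbourhood of $x$. The map
$$\phi(u,t)=G\big(u,\ F(u)-\sigma m^{-1/k}t\,(1,\dots,1)\big)$$
is a common deformation of rate $\sigma m^{-1/k}$. Let $k\to\infty$. ■

The second is a multiplier rule that applies to all constrained critical points, including saddle points.

**Corollary 4.9 (multipliers)** *Let $X$ be complete and let $f_0,\dots,f_m$ be continuous functions on $X$ that are Lipschitz near $x$. Suppose that $x$ is a critical point of the restriction of $f_0$ to*
$$M=\{u:f_j(u)\le0\ (1\le j\le k),\ \ f_j(u)=0\ (k<j\le m)\}.$$
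*Then $x$ is a critical point of $\sum_{j=0}^mp_jf_j$ on $X$, for some $p\ne0$ with $p_0,\dots,p_k\ge0$ and $p_jf_j(x)=0$ for $j\ge1$.*

*Proof* Inequalities inactive at $x$ hold automatically nearby, so we may discard them. Put $F=(f_0,\dots,f_m)$ and
$$N(w)=\Big(\sum_{j\le k}(w_j^+)^2+\sum_{j>k}w_j^2\Big)^{1/2}.$$
Where $N>0$, its gradient belongs to the compact set $Q$ of Euclidean unit vectors with $p_0,\dots,p_k\ge0$.

If $x$ is critical for no $F_p$ with $p\in Q$, then by Proposition 1.5, Theorem 3.3 applies near $x$ with some $\sigma>0$. For $u\in M$ near $x$ and small $t$, the point
$$G\big(u,\ F(u)-\sigma t\,(1,0,\dots,0)\big)$$
lies in $M$. It defines a deformation of rate $\sigma$ for $f_0$ on $M$, which is a contradiction. ■

We leave two questions open. We do not know whether Theorem 4.5 holds for merely continuous maps into $\mathbf R^m$ when (D) fails. Nor have we determined exactly which Banach spaces $Y$ can serve as its target.
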